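# Train then Freeze: Likelihood Training Keeps Core Features at Almost Every Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Retraining the last layer can undo a spurious correlation only if the first round of training has kept the core feature. For two-layer linear networks under squared loss, Ye, Zou and Zhang (2023) found that this depends on the core feature being less noisy than the spurious one. We prove that accurate likelihood training needs no such ordering. For a broad class of non-Gaussian label noises, and at every noise level outside a set of Hausdorff dimension zero, *every* network with small excess cross-entropy keeps the core feature. The architecture, the core function, the nonlinear mixing and the finite-dimensional spurious mechanism are arbitrary, and one training environment suffices. If the spurious mechanism has rank $r$, a linear probe succeeds at all but $r$ noise levels. In $K$-class classification, an $r$-dimensional mechanism costs at most $r/K$ in accuracy at almost every noise level, which is sharp. We also propose Train then Freeze (TTF), whose test error decays polynomially in the training error and the number of test labels. Finally, in a model with noise ratio $\rho$, we show that the core feature is guaranteed to survive only once the excess loss falls below order $\rho^6$.

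## 1 Introduction

A bird classifier can reach high training accuracy by reading the background of the photograph, and it then fails when the backgrounds change (Sagawa et al., 2020). Kirichenko et al. (2023) observed that deep networks fitted on such data usually still encode the bird. Refitting the last layer on a few examples from the new environment is then enough to restore accuracy.

Ye et al. (2023) explained this through *non-realizable noise*. In their linear model, least squares blends the core and spurious features with inverse-variance weights, so probing degrades when the core feature is the noisier one. They argued that other supervised objectives are unlikely to help, and proposed freezing unsupervised features first. Their guarantee for this method requires the core direction to lie among the top principal components.

This leaves two questions. *Does the noise ratio decide what a general network keeps?* And when the core feature is noisier, *can supervision alone preserve it?*

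We answer both without restricting the architecture. A network with small cross-entropy must store the posterior $p(\cdot\mid x)$, and it need not store anything else. The log-posterior is a core term plus a spurious term. When both noises are Gaussian, the two terms merge into one number. We show that under non-Gaussian core noise they almost never merge, however the finite-dimensional spurious feature is generated.

- At almost every noise level, the core signal can be read from any accurate network (Theorem 1). At every level, a continuously distributed core signal is determined up to $r+1$ candidates, where $r$ is the spurious dimension (Theorem 2).
- For mechanisms of finite rank, ordinary linear last-layer retraining suffices (Theorem 3).
- For classification with flipped labels, the worst-case error is $r/K$ (Theorem 4).
- The noise ratio still matters, because it sets how accurate training must be (Theorem 5).

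The proofs repeatedly exchange the core term for another one that explains the same posterior. If such exchanges were possible with positive probability, the spurious term would move in arbitrarily many independent directions, and it has only finitely many. A quantitative version of this argument gives polynomial rates for our algorithm (Theorem 6).

**Related Works on robustness to spurious correlations.** Izmailov et al. (2022) and Rosenfeld et al. (2022) give further evidence that ordinary training learns useful features. Nonlinear analyses treat particular two-layer networks and data models (Chen et al., 2023; Qiu et al., 2024; LaBonte and Muthukumar, 2026). They describe training dynamics, which we do not. Invariance methods (Arjovsky et al., 2019) need several environments and can fail under nonlinear mixing (Rosenfeld et al., 2021). Eastwood et al. (2023) use the additivity of the logits when a stable predictor is already available. Clustering a trained representation, as TTF does, appears in Sohoni et al. (2020).

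**Related Works on representation learning.** The closest guarantees come from nonlinear ICA (Hyvärinen and Morioka, 2016; Hyvärinen et al., 2019; Khemakhem et al., 2020) and its supervised version (Reizinger et al., 2025). The idea of reading latent variables from logits is theirs. Those results assume exponential-family latents, or coordinatewise independent latents and an invertible encoder. We assume none of these. Non-Gaussianity as a source of identifiability goes back, in causal discovery, to Shimizu et al. (2006). Stewart et al. (2023) show through implicit bias that cross-entropy can learn better features than squared loss. Our results are in the spirit of the Pitman–Koopman–Darmois theorem (Koopman, 1936), which concerns repeated draws from one family, whereas our second view is arbitrary.

## 2 Preliminary

We write $\mathcal E_{tr}$ and $\mathcal E_{te}$ for the training and test environments. Probabilities and expectations without a subscript refer to $\mathcal E_{te}$. All spaces are standard Borel, all maps are Borel, and $\dim_H$ is Hausdorff dimension.

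**Spurious correlation.** The input is $x=G(x_1,x_2)$, where $x_1$ is the core feature, $x_2$ is the spurious feature, and $G$ is any injective map. The law of $(x_1,y)$ is shared by the two environments.

**Non-realizable noise.** The label is a noisy version of a *core signal* $a=f(x_1)$, with $f$ arbitrary. The core noise level is $\eta$.

- In *regression*, $a\in[-1,1]$ and $y=a+\eta\xi$. The noise $\xi$ is independent of $x_1$, with density $p_0$, mean zero and finite variance.
- In *classification*, $a$ is uniform on $[K]$. With probability $\eta\in(0,1-1/K)$ the label is flipped to a uniformly chosen other class.

**Definition 1.** A positive density $p_0$ is *admissible* if its score $h=p_0'/p_0$ extends meromorphically to a strip $|\operatorname{Im}z|<\Lambda$, in which it has a finite nonempty set of poles, all simple and non-real.

Student-$t$ and logistic densities are admissible. So is the law of any bounded non-constant variable plus an arbitrarily small independent Gaussian (Appendix B.7). The Gaussian is not. All regression theorems below assume that $p_0$ is admissible.

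**Goal.** We measure a feature map $\phi$ by the best probe $g$ in the test environment:
$$
\operatorname{err}(\phi)=\inf_g\mathbb E\,(g(\phi(x))-a)^2
\qquad\text{or}\qquad
\operatorname{err}(\phi)=\inf_g\Pr\big(g(\phi(x))\ne a\big).
$$
The first is the excess squared test error, and the second is the error on clean labels. We write $\operatorname{err}_{lin}$ when $g$ is restricted to an affine map followed by clipping to $[-1,1]$, or by an argmax.

## 3 Theory: What Every Accurate Network Keeps

### 3.1 Problem Setup

**Data generation mechanism.** Let $\mu$ be a probability measure and $q>0$ a conditional density with respect to it. The data follow
$$
x_1\sim\mathbb P,\qquad y\sim p(\cdot\mid x_1),\qquad
x_2\mid(x_1,y)\sim\begin{cases}q(x_2\mid y)\,\mu(dx_2)&\text{in }\mathcal E_{tr},\\ \mu(dx_2)&\text{in }\mathcal E_{te}.\end{cases}
$$
This is the causal graph of Ye et al. (2023) with linearity removed. When $\eta$ varies, everything else is held fixed.

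We compare log-densities modulo constants on a window $J$, using a linear map $T$ into a Hilbert space $\mathbb H$.

- In classification, $J=[K]$ and $T$ is the orthogonal projection onto $\mathbb H=\mathbf 1^\perp$.
- In regression, $J=[0,1]$, $\mathbb H=L^2[0,1]$, and $Tv(t)=\int_0^tv-t\int_0^1v$.

In both cases $T$ annihilates exactly the constants, and $\|Tv\|\le\|v\|_{L^1(J)}$. We assume that $\log q(x_2\mid\cdot)$ is bounded on $J$ for each $x_2$, and set
$$
U=T\log p(\cdot\mid x_1),\qquad S=T\log q(x_2\mid\cdot),\qquad L=T\log p_{tr}(\cdot\mid x).
$$

**Definition 2.** For an integer $r\ge0$, the spurious mechanism has *dimension at most $r$* if $S$ lies almost surely in a Borel set $\mathcal S$ with $\dim_H\mathcal S\le r$. It has *rank at most $r$* if $\mathcal S$ can be taken to be an affine subspace.

Every locally Lipschitz $\log q$ on $\mathbb R^{d_2}\times J$ gives dimension at most $d_2$. If $q$ depends on $x_2$ through an attribute with $M$ values, such as a background type, the dimension is $0$ and the rank is at most $M-1$. The *Gaussian mechanism* $x_2=y\gamma+\mathcal N(0,\rho^2I)$ has rank $1$.

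**Models.** A *network* is any feature map $\phi$ into a Euclidean space, together with a conditional density $\hat p(y\mid x)$ that depends on $x$ through $\phi(x)$. We put $\hat L=T\log\hat p(\cdot\mid x)$. The network has a *softmax head* if
$$
\hat p(y\mid x)\propto\exp\big(\phi(x)^\top W(y)+W_0(y)\big)
$$
with $W,W_0$ integrable on $J$. This covers classifiers and regression with binned labels. For such a head, $\hat L$ is affine in $\phi(x)$.

**Optimization.** We allow any training procedure. A network is *$\varepsilon$-optimal* if its excess population cross-entropy satisfies
$$
\mathbb E_{tr}\,\mathrm{KL}\big(p_{tr}(\cdot\mid x)\,\|\,\hat p(\cdot\mid x)\big)\le\varepsilon\le1 .
$$
Let $\Delta(\varepsilon)$ be the supremum of $\operatorname{err}(\phi)$ over all $\varepsilon$-optimal networks. Let $\Delta_{lin}(\varepsilon)$ be the supremum of $\operatorname{err}_{lin}(\phi)$ over those with a softmax head. Their limits as $\varepsilon\downarrow0$ are $\Delta(0^+)$ and $\Delta_{lin}(0^+)$.

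### 3.2 Theoretical Analysis: The Shape of the Noise Matters

The first lemma reduces the study of all networks to the study of one random vector. All proofs are in the appendices.

**Lemma 1.** *We have $L=U+S$, and the two terms are independent in $\mathcal E_{te}$. Let $w(x)=\operatorname{ess\,inf}_{y\in J}p(y\mid x_1)q(x_2\mid y)>0$. Every $\varepsilon$-optimal network satisfies*
$$
\Pr(\|\hat L-L\|>\delta)\le\Pr(w<u)+\frac{3\sqrt\varepsilon}{u\delta}\qquad\text{for all }u,\delta>0. \tag{1}
$$
*Hence, for any bounded Borel $g$ and any $t>0$, there is a bounded Lipschitz $\tilde g$ such that $\mathbb E|\tilde g(\hat L)-g(L)|\le t$ for every $\varepsilon$-optimal network, once $\varepsilon$ is small enough.*

The question is thus whether the sum $U+S$ reveals its first term. The main theorem says that it almost always does.

**Theorem 1 (Upper Bound).** *In regression, let the spurious mechanism have finite dimension. Then $\Delta(0^+)=0$ for every $\eta>0$ outside a set of Hausdorff dimension zero.*

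Nothing is assumed about the strength of the spurious feature, so it may predict the label far better than the core feature does. The next result covers the exceptional levels, and also noise whose scale depends on the input.

**Theorem 2 (Every Noise Level).** *In regression, let the mechanism have dimension at most $r$. Assume one of the following:*

- *($k=1$) $\eta>0$ is arbitrary and $a$ has a density;*
- *($k=2$) $y=a+\sigma\xi$ with $\sigma=\sigma(x_1)>0$, and $(a,\sigma)$ has a density on $\mathbb R^2$.*

*Then the law of $a$ given $L$ is almost surely supported on at most $\lfloor r/k\rfloor+1$ points. In particular, $\Delta(0^+)=0$ whenever $r<k$.*

These two theorems allow nonlinear probes. When the rank is finite, the usual linear probe is enough.

**Theorem 3 (Last-Layer Retraining).** *In regression, let the mechanism have rank at most $r$. Then $\Delta_{lin}(0^+)=0$ for all but at most $r$ values of $\eta$. For the Gaussian mechanism this holds for all $\eta,\rho>0$.*

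With finitely many classes the logits have only $K-1$ directions, and the spurious feature can hide some of them.

**Theorem 4 (Classification).** *If the mechanism has dimension at most $r$, then $\Delta(0^+)\le r/K$ for almost every $\eta$. If it has rank at most $r$, then $\Delta_{lin}(0^+)\le r/K$ for every $\eta$. For $r<K$, neither bound can be lowered.*

As an example, take $K=2$ and a binary attribute that disagrees with $y$ with probability $\eta_{spu}<1/2$. The log-odds are
$$
\pm\log\tfrac{1-\eta}{\eta}\pm\log\tfrac{1-\eta_{spu}}{\eta_{spu}}.
$$
A threshold on this number recovers $a$ exactly when $\eta<\eta_{spu}$, which is the condition of Ye et al. However, the four values are distinct, and so determine $a$, whenever $\eta\neq\eta_{spu}$.

The noise ratio keeps a quantitative role, which we determine in a basic case.

**Theorem 5 (Lower Bound and Threshold).** *Let $a$ be uniform on $[-1,1]$, let $\xi$ be standard logistic, and let $\eta=1$. Let $x_2=y+\mathcal N(0,\rho^2)$ in $\mathcal E_{tr}$, and $\mu=\mathcal N(0,1)$. As $\rho\to0$:*

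1. *if $\varepsilon=o(\rho^6)$, then $\Delta(\varepsilon)\to0$;*
2. *$\liminf\Delta(C\rho^6)>0$ for an absolute constant $C$;*
3. *the squared-loss minimizer $\phi=\mathbb E_{tr}[y\mid x]$ has $\operatorname{err}(\phi)\to\operatorname{Var}(a)$.*

So perfect least-squares training can lose the core feature entirely on data where accurate likelihood training must keep it.

**What cannot be removed.**

- *Non-Gaussianity.* If $\xi$ is standard Gaussian in Theorem 5, the posterior depends only on $a/\eta^2+x_2/\rho^2$. Then $\Delta(0^+)>0$ for all $\eta,\rho$.
- *Exceptional levels.* Let $x_{2,j}=y-\eta_0\xi_j$ for $j\le r$, with independent copies $\xi_j$ of $\xi$. Take $a$ uniform and $\mu$ Gaussian. At $\eta=\eta_0$ the posterior is symmetric in $(a,x_{2,1},\dots,x_{2,r})$. When these numbers all lie in $[-1,1]$, any of them could be $a$. So the bound $r+1$ in Theorem 2 is attained.
- *Finite dimension.* Let $\xi$ be Student-$t$, let $\mu$ be two-sided Wiener measure, and let $q(x_2\mid y)=e^{x_2(y)-|y|/2}$. Since $h\in L^2(\mathbb R)$, changing $a$ shifts the log-posterior, normalized at $y=0$, by a Cameron–Martin function. Its laws for different $a$ are therefore equivalent, and recovery fails at every $\eta$.

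## 4 Method: Probing with Few Test Labels

Theorem 1 shows that a good probe exists. We now learn one at a cost that does not depend on the size of the network or the complexity of $f$ and $G$.

### 4.1 Method: Train then Freeze

> **Algorithm 1: Train then Freeze**
>
> **Input:** training data, $n$ labeled test samples, and $m=\lceil\sqrt n\rceil$ further unlabeled test inputs (the anchors).
>
> 1. **Train.** Fit any network by cross-entropy in $\mathcal E_{tr}$.
> 2. **Freeze.** Fix the network. Assign each $x$ to the anchor $x^{(j)}$ minimizing $\|\hat L(x)-\hat L(x^{(j)})\|$, breaking ties by index. Encode this cell as a one-hot vector.
> 3. **Probe.** Regress the $n$ test labels on the one-hot vectors, predicting $0$ on empty cells.
>
> **Output:** the fitted predictor $\hat g$.

### 4.2 Theoretical Guarantees of TTF

Call the mechanism *tame* if there is $D\ge1$ such that, for all small $\delta$:

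- $\operatorname{ess\,inf}_Jq(x_2\mid\cdot)\ge\delta^D$ with probability at least $1-\delta$;
- some family of at most $\delta^{-D}$ balls of radius $\delta$ contains $S$ with probability at least $1-\delta$.

Finite attributes are tame. So are the Gaussian mechanism with Gaussian $\mu$, and every mechanism with $\log q$ Lipschitz on $\mathcal X_2\times J$, where $x_2$ ranges over a compact $\mathcal X_2\subset\mathbb R^{d_2}$.

**Theorem 6 (TTF Bound).** *In regression, let the mechanism be tame. For almost every $\eta>0$ there are $C,\kappa>0$ such that TTF, run on any $\varepsilon$-optimal network, satisfies*
$$
\mathbb E\,(\hat g(x)-a)^2\le C\,(\varepsilon^\kappa+n^{-\kappa}).
$$
*The constants depend only on $\eta$, $p_0$, $q$, $\mu$ and the law of $a$.*

### 4.3 Discussions on TTF

**Selection of the head.** The head must be flexible enough to fit the shape of the posterior. The bad network in Theorem 5(2) is a Gaussian head with input-dependent mean and variance. Binned heads can reach any $\varepsilon>0$ when the training mutual information $I(x;y)$ is finite. Indeed, using the marginal density of $y$ within each bin leaves excess loss $I(x;y)-I(x;\mathrm{bin}(y))$.

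**Scope.** The guarantees apply once the population loss is small, and we do not prove that gradient descent gets there. The exponent $\kappa$ comes from the Łojasiewicz inequality and is not explicit. By Theorem 5, the required accuracy can be demanding when the spurious feature is very clean. We report no experiments.

## 5 Conclusions

We studied which features survive training for every architecture at once. Under squared loss or Gaussian noise, the core and spurious features can collapse into one number. Under accurate likelihood training with admissible noise, no finite-dimensional spurious feature can cause this collapse outside a negligible set of noise levels. Supervision alone therefore preserves the core feature even when it is the noisier one.

## A Proof of Theorems

We write the core term as $U(\theta)$.

- In regression, $\theta=(b,\sigma)\in\Pi=\mathbb R\times(0,\infty)$ and $U(\theta)=T\log p_0((\cdot-b)/\sigma)$. This map is real-analytic.
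- In classification, $\theta=(a,\eta)$ and $U(\theta)=\tau\,Te_a$, where $\tau=\log\frac{(1-\eta)(K-1)}{\eta}>0$.

**The resampling walk.** Fix a law $\lambda$ for the noise level. Draw $\eta\sim\lambda$, and then $(\theta,S)$ from $\mathcal E_{te}$ at level $\eta$. Thus $S$ is independent of $(\eta,\theta)$. We use the following two-block Gibbs sampler (Tanner and Wong, 1987). Start from $S_0$ distributed as $S$. At step $i$:

1. Draw a fresh copy $(\eta_i,\theta_i)$ of $(\eta,\theta)$, and set $L_i=S_{i-1}+U(\theta_i)$.
2. Draw $(\theta_i',S_i)$ from the law of $(\theta,S)$ given $(\eta,L)=(\eta_i,L_i)$.

Given $(\eta_i,L_i)$, the pairs $(\theta_i,S_{i-1})$ and $(\theta_i',S_i)$ are i.i.d. The walk is therefore stationary and extends to all $i\in\mathbb Z$. Its law is unchanged if we reverse time and exchange $\theta$ with $\theta'$. Almost surely, for all $l<n$,
$$
S_l+\sum_{i=l+1}^n\big(U(\theta_i)-U(\theta_i')\big)=S_n\in\mathcal S. \tag{2}
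$$
By inner regularity we take $\mathcal S$ to be $\sigma$-compact, which makes the sets below Borel.

### A.1 Proof of Theorem 1

**Proof sketch.** Steps at different noise levels cannot cancel. Each step that changes $a$ therefore adds dimension to (2), so only boundedly many such steps can occur. By stationarity, none occurs.

**Lemma 2.** *For distinct $\theta_1,\dots,\theta_n\in\Pi$, the $3n$ vectors $U(\theta_j)$, $\partial_bU(\theta_j)$, $\partial_\sigma U(\theta_j)$ are linearly independent.*

**Lemma 3.** *For $s\in\mathbb H$, let $E_j(s)\subset\Pi^j$ be the set of $j$-tuples of atoms of finitely supported integer-valued signed measures $\nu$ with $s+\int U\,d\nu\in\mathcal S$. Then $\dim_HE_j(s)\le r$.*

Let $\mathcal B$ be the set of $\eta$ at which $\mathbb E\operatorname{Var}(a\mid L)>0$. This quantity is the infimum of $\mathbb E(g(U(a,\eta)+S)-a)^2$ over bounded Lipschitz $g$. It is therefore upper semicontinuous in $\eta$, and $\mathcal B$ is Borel. Outside $\mathcal B$, the signal $a$ is a function of $L$, and Lemma 1 gives $\Delta(0^+)=0$.

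Suppose $\dim_H\mathcal B>0$. Frostman's lemma (Mattila, 1995, Theorem 8.8) gives $\beta>0$ and a probability measure $\lambda$ on $\mathcal B$ with $\lambda(I)\le C|I|^\beta$ for all intervals $I$. Fix an integer $j>r/\beta$. The measure $\lambda^{\otimes j}$ gives mass $O(\delta^{j\beta})$ to balls of radius $\delta$, so it vanishes on sets of dimension at most $r$.

Run the walk with this $\lambda$. Then $\theta_i=(a_i,\eta_i)$ and $\theta_i'=(a_i',\eta_i)$, and the $\eta_i$ are almost surely distinct. So whenever $i\le n$ and $a_i\ne a_i'$, the point $\theta_i$ is an atom of $\sum_{l=1}^n(\delta_{\theta_l}-\delta_{\theta_l'})$.

Fix $j$ indices in $[n]$. If $a_i\ne a_i'$ at all of them, then (2) puts the corresponding $\theta_i$ in $E_j(S_0)$. By Lemma 3, their noise levels then lie in a set of dimension at most $r$ that depends only on $S_0$. These levels have law $\lambda^{\otimes j}$ and are independent of $S_0$, so this has probability zero.

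Hence $n\Pr(a_1\ne a_1')<j$ for every $n$, and $a_1=a_1'$ almost surely. But
$$
\tfrac12\mathbb E(a_1-a_1')^2=\int\mathbb E_\eta\operatorname{Var}(a\mid L)\,\lambda(d\eta)>0,
$$
a contradiction. ∎

### A.2 Proof of Theorem 2

**Proof sketch.** At a fixed noise level, steps can cancel. The walk can store only $\lfloor r/k\rfloor$ core values at a time, and every resampled value must be the current one or a stored one.

Run the two-sided walk with $\lambda$ a point mass; when $k=2$, $\eta$ plays no role. Put $\ell=\lfloor r/k\rfloor$. Each $\theta_i$ is atomless and independent of the past. So, almost surely, the $\theta_i$ are distinct and $\theta_i\ne\theta_l'$ for $l<i$. By time reversal, the $\theta_i'$ are also distinct.

Call $\theta_i$ *alive* at time $n\ge i$ if it is not among $\theta_i',\dots,\theta_n'$.

*At most $\ell$ points are alive at any time.* Suppose the points with indices $i_0<\dots<i_\ell$ are alive at time $n$. They are atoms of $\sum_{i=i_0}^n(\delta_{\theta_i}-\delta_{\theta_i'})$, so by (2) they form a tuple in $E_{\ell+1}(S_{i_0-1})$. This tuple is independent of $S_{i_0-1}$ and has a density on a space of dimension $k(\ell+1)>r$. By Lemma 3 the event has probability zero. There are countably many choices of the indices and of $n$.

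*Every resampled point was inserted before.* By the previous step, at most $\ell$ points stay alive forever. By stationarity, each given point does so with probability zero. Thus every $\theta_i$ equals $\theta_l'$ for some $l\ge i$. Reversing time, $\theta_1'=\theta_i$ for some $i\le1$.

Since the $\theta_l'$ are distinct, either $i=1$ or $\theta_i$ is alive at time $0$. So $\theta_1'$ lies in a set of at most $\ell+1$ points, determined by $\theta_1$ and the steps up to time $0$. Given this information, $\theta_1'$ has the law of $\theta$ given $L=L_1$. That law therefore has at most $\ell+1$ support points. When $\ell=0$, Lemma 1 gives $\Delta(0^+)=0$. ∎

### A.3 Proof of Theorem 3

**Proof sketch.** By duality, each bad noise level produces a vector in the spurious subspace, and different levels produce independent vectors.

**Lemma 4.** *Let $\eta_1<\dots<\eta_n$ with $n\ge1$, and let $\nu_1,\dots,\nu_n$ be nonzero finite signed measures on $[-1,1]$. Then $\sum_j\int U(b,\eta_j)\,d\nu_j(b)$ is not a multiple of $T[y\mapsto y]$. In particular, it is nonzero.*

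Let $S\in s_0+V$ with $\dim V\le r$. Consider the subspace of $C[-1,1]$ given by
$$
\mathcal A_\eta=\{\,b\mapsto\langle v,U(b,\eta)\rangle+v_0\ :\ v\perp V,\ v_0\in\mathbb R\,\}.
$$
Suppose it is dense. For any $\delta>0$ we can then choose $v\perp V$ and $v_0$ with $|\langle v,L-s_0\rangle+v_0-a|\le\delta$ almost surely. The probe $\langle v,\hat L-s_0\rangle+v_0$ is affine in $\phi$. After clipping, (1) gives $\Delta_{lin}(0^+)\le\delta^2$. Since $\delta$ is arbitrary, the limit is zero.

If $\mathcal A_\eta$ is not dense, the Hahn–Banach theorem gives a nonzero signed measure $\nu_\eta$ that annihilates it. Then $\int U(b,\eta)\,d\nu_\eta(b)\in V$. By Lemma 4, these vectors are linearly independent for distinct $\eta$, so there are at most $r$ such levels. For the Gaussian mechanism, $V$ is spanned by $T[y\mapsto y]$, and Lemma 4 leaves none. ∎

### A.4 Proof of Theorem 4

**Proof sketch.** The pairs of classes that the walk confuses form a graph of rank at most $r$, and $L$ reveals the connected component of $a$.

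**Dimension at most $r$.** Run the walk with $\lambda$ uniform. Let $\Gamma$ be the graph on $[K]$ with edges $\{a_i,a_i'\}$ for $i\ge1$ and $a_i\ne a_i'$.

Fix deterministic labels $(b_i,b_i')_{i\le n}$ such that the vectors $e_{b_i}-e_{b_i'}$ span more than $r$ dimensions. Given $S_0$, the point $S_0+\sum_i\tau_i(e_{b_i}-e_{b_i'})$ has a density on an affine space of dimension above $r$. It therefore lies in $\mathcal S$ with probability zero. By (2), no such label sequence occurs. The edge vectors of a graph span dimension $K$ minus its number of components, so $\Gamma$ has at least $K-r$ components.

By Poincaré recurrence, every edge of $\Gamma$ is used infinitely often, so $\Gamma$ is almost surely invariant under the time shift. For an event $B$ determined by $\Gamma$, put $H(s)=\Pr(B\mid S_0=s)$. The Markov property and martingale convergence give $H(S_n)\to\mathbf 1_B$. The law of $(H(S_n),\mathbf 1_B)$ does not depend on $n$, so $H(S_n)=\mathbf 1_B$ for all $n$. Thus $\Gamma=\Gamma(S_0)=\Gamma(S_1)$ for a fixed Borel map $\Gamma(\cdot)$.

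Let $a^*$ be the smallest label in the component of $a$ in $\Gamma(S)$. It takes the same value at $(a_1,S_0)$ and $(a_1',S_1)$, which are i.i.d. given $(\eta_1,L_1)$. So for almost every $\eta$, $a^*$ is a function of $L$. Since $a$ is uniform and independent of $S$, we have $\Pr(a^*=a)\ge(K-r)/K$. Apply Lemma 1 to the coordinates of $e_{a^*}$ and take the argmax.

**Rank at most $r$.** Let $S\in s_0+V$, and let $P$ project $\mathbb H$ onto $V^\perp$. Then $P(L-s_0)=\tau PTe_a$. These $K$ points affinely span $V^\perp$, so at least $K-r$ of them are affinely independent. Some affine map sends each of these to its own $e_a$. Apply it to $P(\hat L-s_0)$, take the argmax, and use (1).

**Sharpness.** Let $V$ consist of the zero-sum vectors supported on $[r+1]$, with projection $P_V$. Let $\mu=\mathcal N(0,I_V)$, and let $x_2\sim\mathcal N(tP_Ve_y,I_V)$ in $\mathcal E_{tr}$. Then $S$ equals $tx_2$ plus a fixed vector, so the rank is $r$.

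For $a\le r+1$, the test laws of $L$ given $a$ are Gaussians on one affine space, with covariance $t^2I_V$ and means $\sqrt2\,\tau$ apart. Their total variation distances tend to zero as $t\to\infty$, uniformly for $\eta$ in compact sets. So the optimal softmax network $\phi=L$ has error at least $r/K-o(1)$. ∎

### A.5 Proof of Theorem 5

**Proof sketch.** The posterior variance reveals $|x_2-a|$. The sign of $x_2-a$ first appears in the skewness, which has order $\rho^3$.

Write $z=x_2$, $t=z-a$ and $\psi=\log p_0$, and let $\rho\le1$. Here $\psi'(t)=-\tanh(t/2)$, all derivatives of $\psi$ are bounded, and $\psi''$ is even with values in $[-\frac12,0)$. In the coordinate $u=(y-z)/\rho$, the posterior is proportional to
$$
\exp\big(-u^2/2+\psi(t+\rho u)-\psi(t)\big).
$$

**Part 2.** Let $\hat p\propto\exp\big(-u^2/2+\rho\psi'(t)u+\rho^2\psi''(t)u^2/2\big)$. The posterior is proportional to $\hat p\,e^{R}$, where $|R(u)|\le C\rho^3|u|^3$.

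For $s\in[0,1]$, let $\pi_s\propto\hat p\,e^{sR}$. Before normalization, these densities lie between $e^{-u^2-|u|}$ and $e^{-u^2/2+|u|}$, so their sixth moments are uniformly bounded. Hence
$$
\mathrm{KL}(\pi_1\|\pi_0)=\int_0^1s\operatorname{Var}_{\pi_s}(R)\,ds\le C\rho^6 .
$$
As a law for $y$, $\hat p$ is Gaussian. Its variance depends only on $|t|$, and its mean is $M=z+\rho^2k_\rho(t)$ with $|k_\rho|\le1$. So $\phi=(M,|t|)$ gives a $C\rho^6$-optimal network.

The test density of $(M,t)$ is that of $(z,t)$, shifted in the first coordinate by at most $\rho^2$. It converges almost everywhere, and hence in $L^1$ by Scheffé's lemma. Also $|a-(M-t)|\le\rho^2$, and probes may be clipped to $[-1,1]$. Therefore
$$
\operatorname{err}(\phi)\to\mathbb E\operatorname{Var}\big(a\mid z,\,|z-a|\big).
$$
This is positive, because $a$ and $2z-a$ both lie in $[-1,1]$ with positive probability.

**Part 3.** Integration by parts gives $\mathbb E_{tr}[y\mid x]=z+\rho^2\,\mathbb E_{tr}[\psi'(t+\rho u)\mid x]$. This again has the form $z+\rho^2k_\rho(t)$ with $|k_\rho|\le1$. The same argument gives $\operatorname{err}(\phi)\to\mathbb E\operatorname{Var}(a\mid z)=\operatorname{Var}(a)$.

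**Part 1.** Fix $Z,\delta>0$. The constants $c>0$ below may depend on them. Take two posteriors with $|z|,|z'|\le Z$ and $|a-a'|\ge\delta$. We claim that they are at least $c\rho^3$ apart in total variation when $\rho$ is small.

In the coordinate $u$ of the first posterior, their log-ratio is
$$
F(u)=\psi(z-a'+\rho u)-\psi(z-a+\rho u)+\text{an affine function of }u.
$$
The pair $(\psi'',\psi''')$ is injective, since $\psi'''/\psi''=-\tanh(t/2)$. By compactness and Taylor's theorem, $F$ is within $O(\rho^4)$ on $[-1,1]$ of a cubic with some coefficient of size at least $c\rho^3$.

Norms on cubics are equivalent, and the derivative of a cubic is bounded by a constant times its supremum. So $|F|\ge c\rho^3$ on a subinterval of length at least $c$. The first posterior is bounded below on $[-1,1]$, and $|e^F-1|\ge\frac12\min(|F|,1)$. This proves the claim.

Let the probe return the value of $a$ for the posterior closest to $\hat p$ in total variation, among those with $|z|\le Z$. It errs by at most $\delta$ whenever $|z|\le Z$ and $\hat p$ is at distance less than $c\rho^3/2$ from the true posterior. By Pinsker's and Markov's inequalities, the latter condition fails with training probability $O(\varepsilon/\rho^6)$.

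On $\{|z|\le Z\}$, the test law of $x$ has a density with respect to the training law that is bounded uniformly in $\rho$. Hence $\limsup\Delta(\varepsilon)\le\delta^2+4\mu(|z|>Z)$. Let $\delta\to0$ and $Z\to\infty$. ∎

### A.6 Proof of Theorem 6

**Proof sketch.** Inputs in the same cell have nearly equal logits. A finite-scale version of Theorem 1 shows that they then have nearly equal core signals.

Fix a compact interval $I\subset(0,\infty)$ and an integer $j$. For $\omega=(\eta_i,a_i,a_i')_{i\le j}\in(I\times[-1,1]^2)^j$, put
$$
\Psi(\omega)=\sum_{i\le j}\big(U(a_i,\eta_i)-U(a_i',\eta_i)\big).
$$
Call $\omega$ *$\gamma$-separated* if $|a_i-a_i'|\ge\gamma$ for all $i$ and $|\eta_i-\eta_l|\ge\gamma$ for all $i\ne l$. Let $d(\omega,\tilde\omega)$ be the Euclidean distance, minimized over permutations of the $j$ triples.

**Lemma 5.** *There are $c>0$ and $N\ge1$ such that $\|\Psi(\omega)-\Psi(\tilde\omega)\|\ge c\gamma^Nd(\omega,\tilde\omega)$ for all $\gamma\le1$ and all $\gamma$-separated $\omega,\tilde\omega$.*

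**Lemma 6.** *Let the mechanism be tame. For almost every $\eta$ there are $C$ and $\kappa_0\in(0,1)$ such that every coupling of two copies $(a,S),(a',S')$ of the test law satisfies*
$$
\mathbb E(a-a')^2\le C\delta^{\kappa_0}+4\Pr(\|L-L'\|>\delta)\qquad\text{for all }\delta>0.
$$

**Approximation error.** Put $\delta=(\sqrt\varepsilon+1/m)^{1/(D+2)}$. We may assume that $\delta$ is small, since the approximation error is always at most $1$. The core density is bounded below on $J$, so (1) with $u=c\delta^D$ gives
$$
\Pr(\|\hat L-L\|>\delta)\le\delta+C\sqrt\varepsilon\,\delta^{-D-1}\le C\delta .
$$
With probability at least $1-\delta$, $L$ lies in one of $N_0\le C\delta^{-D-1}$ balls of radius $2\delta$. Enlarge these balls to radius $3\delta$ and make them disjoint. This gives $N_0$ sets of diameter at most $6\delta$ that contain $\hat L$ with probability at least $1-C\delta$.

Let $P_l$ be the probabilities of these sets under $\hat L$. The chance that $\hat L(x)$ falls in one containing no anchor is
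$$
\sum_lP_l(1-P_l)^m\le N_0/m\le C\delta.
$$
So, with probability at least $1-C\delta$, $L(x)$ is within $7\delta$ of the value of $\hat L$ at the anchor of $x$.

Draw $x'$ as a conditionally independent copy of $x$ given the anchors and the cell. Both inputs have the test law, and $\Pr(\|L-L'\|>14\delta)\le C\delta$. Lemma 6 gives
$$
\mathbb E\operatorname{Var}(a\mid\text{anchors, cell})=\tfrac12\mathbb E(a-a')^2\le C\delta^{\kappa_0}.
$$

**Estimation error.** Condition on the anchors. Within a cell, $y$ and $a$ have the same mean, and $y$ has variance at most $v=1+\eta^2\mathbb E\xi^2$. A cell of probability $P$ receives $B\sim\mathrm{Bin}(n,P)$ labels. Its estimated mean has expected squared error at most
$$
(2v+1)\,\mathbb E\frac1{B+1}\le\frac{2v+1}{nP}.
$$
Weighting by $P$ and summing over cells gives $(2v+1)m/n$. Adding the two errors proves the theorem with $\kappa=\kappa_0/(2D+4)$. ∎

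## B Proof of Lemmas

### B.1 Proof of Lemma 1

Since $G$ is injective, $p_{tr}(y\mid x)\propto p(y\mid x_1)q(x_2\mid y)$, which gives $L=U+S$. Independence holds because $x_1$ and $x_2$ are independent in $\mathcal E_{te}$.

For densities $p,\hat p$, Pinsker's inequality gives
$$
\int p\,\Big|\log\frac p{\hat p}\Big|
=\mathrm{KL}+2\int p\log^+\frac{\hat p}p
\le\mathrm{KL}+2\int(\hat p-p)^+
\le\mathrm{KL}+\sqrt{2\,\mathrm{KL}} .
$$
Averaging over $\mathcal E_{tr}$ and using Jensen's inequality,
$$
3\sqrt\varepsilon\ \ge\ \mathbb E\int p(y\mid x_1)\,q(x_2\mid y)\,\Big|\log\frac{p_{tr}(y\mid x)}{\hat p(y\mid x)}\Big|\,dy\ \ge\ \mathbb E\big[w\,\|\hat L-L\|\big].
$$
This also shows that $\hat L$ is almost surely well defined. Markov's inequality gives (1), so $\hat L\to L$ in probability, uniformly over networks. The last claim follows because bounded Lipschitz functions are dense in $L^1$ of the law of $L$. ∎

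### B.2 Proof of Lemma 2

We isolate one complex singularity, as in the identifiability argument of Fefferman (1994). The poles of $h$ are symmetric under conjugation. Let $\Lambda_0$ be their smallest positive imaginary part. Let $\zeta$ be the leftmost pole at that height, with residue $\alpha\ne0$.

Suppose $\sum_j(u_j+v_j\partial_b+w_j\partial_\sigma)U(\theta_j)=0$, with real coefficients not all zero. Discard the indices whose three coefficients vanish. Among the rest, let $\theta_1$ have the smallest scale and, subject to that, the smallest location. Removing $T$ and differentiating in $y$ gives
$$
\sum_j(u_j+v_j\partial_b+w_j\partial_\sigma)\Big[\frac1\sigma\,h\Big(\frac{y-b}\sigma\Big)\Big]_{(b,\sigma)=\theta_j}=0
$$
on $(0,1)$. By continuation, this holds on $|\operatorname{Im}y|<\sigma_1\Lambda$.

Let $y_0=b_1+\sigma_1\zeta$. For $j\ne1$, the point $(y_0-b_j)/\sigma_j$ either has imaginary part in $(0,\Lambda_0)$, or lies at height $\Lambda_0$ to the left of $\zeta$. So only the first term can be singular at $y_0$. Its principal part is
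$$
\frac{\alpha u_1}{y-y_0}+\frac{\alpha(v_1+w_1\zeta)}{(y-y_0)^2}.
$$
This must vanish. Since $\zeta$ is not real, $u_1=v_1=w_1=0$, a contradiction. ∎

### B.3 Proof of Lemma 3

Fix nonzero integers $k_1,\dots,k_n$. By Lemma 2, the map $(\theta_i)\mapsto\sum_ik_iU(\theta_i)$ has injective derivative on the open set of distinct tuples. This set is therefore covered by countably many balls on which the map is bi-Lipschitz. So the preimage of $\mathcal S-s$ has dimension at most $r$. The set $E_j(s)$ is a countable union of images of such preimages under maps that select coordinates, and these maps are Lipschitz. ∎

### B.4 Proof of Lemma 4

Suppose the sum is such a multiple. Define
$$
F_j(y)=\int\frac1{\eta_j}\,h\Big(\frac{y-b}{\eta_j}\Big)\,d\nu_j(b),
$$
which is holomorphic on $|\operatorname{Im}y|<\eta_j\Lambda_0$. Then $\sum_jF_j$ is constant. So $F_1$ extends holomorphically to $|\operatorname{Im}y|<\eta_1\Lambda_1$ for some $\Lambda_1\in(\Lambda_0,\Lambda)$. Decrease $\Lambda_1$ so that no pole of $h$ has height in $(\Lambda_0,\Lambda_1)$.

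Let $t_l+i\Lambda_0$ be the poles at height $\Lambda_0$, with residues $\alpha_l$. Subtracting their principal parts from $h$ leaves a function holomorphic on $0<\operatorname{Im}z<\Lambda_1$. In the variable $z=y-i\eta_1\Lambda_0$, these principal parts contribute to $F_1$ the Cauchy transform
$$
\mathcal C(z)=\int\frac{d\nu^*(t)}{z-t},\qquad\nu^*=\nu_1*\sum_l\alpha_l\delta_{\eta_1t_l}.
$$
Hence $\mathcal C$ continues holomorphically from below to a strip containing the real axis.

The function $\mathcal C$ is already holomorphic off a compact interval, and the strip minus that interval is connected. So $\mathcal C$ extends to an entire function that vanishes at infinity, which must be zero. All moments of $\nu^*$ then vanish, and $\nu^*=0$. But the Fourier transform of $\nu^*$ is a product of two nonzero entire functions, a contradiction. ∎

### B.5 Proof of Lemma 5

We use the Łojasiewicz inequality (Bierstone and Milman, 1988, Theorem 6.4). If $F_1,F_2$ are real-analytic near a compact box, and $F_2$ vanishes at every zero of $F_1$ in the box, then $|F_1|\ge c|F_2|^N$ on the box for some $c,N>0$.

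Let $P(\omega)=\prod_{i<l}(\eta_i-\eta_l)\prod_i(a_i-a_i')$. On $\gamma$-separated points, $|P|\ge\gamma^{j^2}$.

**Nearby points.** By Lemma 2, $D\Psi(\omega)$ is injective when $P(\omega)\ne0$. Apply the inequality with $F_1=\det(D\Psi^*D\Psi)$ and $F_2=P$. Since $D\Psi$ is bounded, its smallest singular value is at least $c\gamma^{N_1}$ at $\gamma$-separated points. The map $\Psi$ is permutation invariant and has bounded second derivatives on the box. Taylor's theorem therefore proves the lemma when $d(\omega,\tilde\omega)\le c'\gamma^{N_1}$.

**Distant points.** Suppose $P(\omega)P(\tilde\omega)\ne0$ and $\Psi(\omega)=\Psi(\tilde\omega)$. By Lemma 2 the two underlying signed measures agree, so $d(\omega,\tilde\omega)=0$. We may thus apply the inequality with
$$
F_1=\|\Psi(\omega)-\Psi(\tilde\omega)\|^2,\qquad
F_2=P(\omega)P(\tilde\omega)\prod_\pi|\omega-\pi\tilde\omega|^2,
$$
where $\pi$ ranges over permutations of the triples. When $d(\omega,\tilde\omega)>c'\gamma^{N_1}$, this gives $F_1\ge c\gamma^{N_2}$. Since $d$ is bounded, the lemma follows. ∎

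### B.6 Proof of Lemma 6

It suffices to treat $\eta$ in a compact interval $I$. Let $j\ge2D+2$ be a power of two, and take $N$ from Lemma 5. Set
$$
\kappa_0=\frac1{4(j+2)N},\qquad t=\delta^{\kappa_0},\qquad\gamma=t^{j+2}=\delta^{1/(4N)}.
$$
Let $\mathcal B_\delta$ be the set of $\eta\in I$ at which some coupling satisfies
$$
\Pr\big(\|L-L'\|\le\delta,\ |a-a'|\ge t\big)\ge t. \tag{3}
$$
We claim that $\mathcal B_\delta$ has outer measure at most $2t$ for all small $\delta$.

Suppose not. A maximal $\sqrt\delta$-separated subset of $\mathcal B_\delta$ then has $M\ge t/\sqrt\delta$ elements. For each of them, fix a coupling satisfying (3), and symmetrize it.

Start from $S_0$ distributed as $S$. At step $i$, draw $\eta_i$ uniformly from the $M$ levels. Then draw $(a_i,a_i',S_i)$ as $(a,a',S')$ from the coupling at $\eta_i$, conditioned on $S=S_{i-1}$. Each $S_i$ has the law of $S$. Call the step *good* if the event in (3) holds.

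**Lower bound.** By symmetry, the operator $Ag(s)=\mathbb E[\mathbf 1_{\rm good}\,g(S_1)\mid S_0=s]$ is self-adjoint on $L^2$ of the law of $S$. Therefore
$$
\langle1,A^{2l}1\rangle=\|A^l1\|^2\ge\langle1,A^l1\rangle^2 .
$$
Iterating, all $j$ steps are good with probability $\langle1,A^j1\rangle\ge t^j$. This is the dyadic case of the inequality of Blakley and Roy (1965).

**Upper bound.** Since $\gamma\ge\sqrt\delta$, two given $\eta_i$ are within $\gamma$ of each other with probability at most
$$
(2\gamma/\sqrt\delta+1)/M\le3t^{j+1}.
$$
Also, $S_j$ misses the balls given by tameness with probability at most $\delta$.

Outside these events, a path of good steps gives a $\gamma$-separated $\omega$ such that $S_0+\Psi(\omega)$ is within $(j+1)\delta$ of the center of one of the balls. Fix $S_0$ and that center. By Lemma 5, any two such $\omega$ satisfy
$$
d(\omega,\tilde\omega)\le C\delta\gamma^{-N}=C\delta^{3/4}<\sqrt\delta,
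$$
so they use the same set of noise levels.

Given $S_0$, at most $j!\,\delta^{-D}$ sequences $(\eta_i)$ are therefore possible. Each has probability $M^{-j}\le\delta^{j/2}t^{-j}$. Combining the two bounds,
$$
t^j\le3j^2t^{j+1}+\delta+j!\,\delta\,t^{-j}.
$$
Since $2j\kappa_0<1$, this is false for small $\delta$, which proves the claim.

By Borel–Cantelli, almost every $\eta$ lies outside $\mathcal B_\delta$ for all small dyadic $\delta$. For those $\delta$, every coupling satisfies
$$
\mathbb E(a-a')^2\le t^2+4t+4\Pr(\|L-L'\|>\delta).
$$
Rounding $\delta$ up to a dyadic number and enlarging $C$ gives the bound for all $\delta$. ∎

### B.7 Examples of Admissible Noise

The Student-$t$ score is $-(\nu+1)z/(\nu+z^2)$, and the logistic score is $-\tanh(z/2)$. Both satisfy Definition 1.

For a bounded non-constant variable with law $\pi$ plus an independent $\mathcal N(0,s^2)$,
$$
p_0(z)\propto e^{-z^2/2s^2}M(z),\qquad M(z)=\int e^{zt/s^2}e^{-t^2/2s^2}\,d\pi(t).
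$$
The poles of $h$ are the zeros of $M$. They are simple as poles, and they are not real. The function $M$ is entire of exponential type. If it had no zeros, Hadamard's theorem would give $M(z)=Ce^{bz}$, and $\pi$ would be a point mass.

Finally, let $t_\pm$ be the endpoints of the support of $\pi$. As $u\to\pm\infty$, we have $M(u+iv)/M(u)\to e^{ivt_\pm/s^2}$, uniformly for bounded $v$. So each horizontal strip contains finitely many zeros. ∎
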